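\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sn}{\mathcal{S}^n}
\newcommand{\so}{\mathsf{so}(d)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pf}{\emph{Proof:} }
\newcommand{\epf}{\hspace*{\fill}$\blacksquare$\par\smallskip}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title{\LARGE\bf Almost global practical synchronization on the sphere\\ holds for generic gains, but not for all networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
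On the $n$-sphere with $n\geq2$, identical Lohe oscillators synchronize from almost all initial conditions over every connected undirected network. It has been expected that small differences between the frequencies only weaken this to almost global practical synchronization. We show that this is false. For every $n\geq2$ there is one connected graph, with unit gains, on which open sets of arbitrarily small constant frequencies produce an exponentially attracting limit cycle. The agents on this cycle never lie in a common hemisphere. We also show that the expectation is correct generically. On every connected graph, and for all positive gains outside an algebraic hypersurface, almost every trajectory synchronizes up to an error proportional to the spread of the frequencies, provided that the spread is below a threshold which depends on the graph and the gains.
\end{abstract}

\section{INTRODUCTION}

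\noindent The Lohe model \cite{olfati,lohe} is a simple feedback law for aligning the pointing directions of a swarm. Its main advantage over the Kuramoto model on the circle is global. If the agents are identical and live on $\Sn$ with $n\geq2$, then almost all initial conditions lead to consensus on any connected undirected network \cite{mtg}. Since real agents are never identical, it matters whether this guarantee survives a small unknown drift.

Markdahl, Proverbio, and Goncalves \cite{source} took up this question. They gave a bound on the frequencies under which all dispersed equilibria are exponentially unstable. Almost global practical synchronization does not follow, because the heterogeneous model is not a gradient flow and its trajectories need not converge. They judged a pathology to be unlikely and named non-convergent trajectories as the main open question.

This paper answers the question in two parts. First, the pathology occurs. For each $n\geq2$ we construct a fixed unweighted graph that has attracting dispersed limit cycles for arbitrarily small frequencies (Theorem~\ref{th:counter}). No positive bound on the frequencies therefore guarantees almost global practical synchronization on this graph. Second, failure at arbitrarily small frequencies requires exceptional gains. On every connected graph, for all gains outside an algebraic hypersurface, sufficiently small frequencies do give almost global practical synchronization (Theorem~\ref{th:generic}).

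\subsection{Literature review}

\noindent The homogeneous theory is due to \cite{mtg}, with extensions to nonlinear interactions in \cite{crmb}. Local results for heterogeneous agents appear in \cite{chi,lageman}. The closest work to ours, besides \cite{source}, is its sequel \cite{mpmg}. It reports convergence from almost all initial conditions to a set of small diameter under a bound on the model parameters. By Theorem~\ref{th:counter}, no statement of this kind can hold for all connected networks if its hypothesis admits all sufficiently small frequencies. Sidorenko and Thunberg \cite{sidorenko} recently found attracting rotations that obstruct consensus over directed graphs. Our coupling is symmetric, and our system is arbitrarily close to one fixed gradient flow that synchronizes almost globally.

Angeli and Praly \cite{angeli} proved that almost global stability of gradient-like systems is robust when the exponentially unstable equilibria are isolated. Without a gradient structure, a set of such equilibria can be attractive \cite{freeman}. The equilibria of the homogeneous Lohe model are never isolated, and they can form large continua even modulo rotations. On the circle, generic gains were used in \cite{mallada} to isolate the undesired solutions. We prove instead that generic gains make the disagreement function Morse--Bott, and then establish robustness in the spirit of \cite{angeli}.

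The counterexample draws on several known ideas. The classical instability theorem for slowly varying systems assumes that no eigenvalue approaches the imaginary axis \cite{skoog}. In smooth dynamics, the absence of a dominated splitting allows one to equalize the moduli of multipliers by a general $C^1$ perturbation \cite{bdp}. We have only finitely many parameters, and use instead the sign change of eigenvectors around a conical intersection \cite{longuet}. Chains of such intersections also underlie adiabatic quantum control \cite{boscain}. We further use decoupling by antiphase pairs \cite{alexander}, the replacement of nodes by cliques \cite{townsend,canale}, and equal-weight quadrature \cite{seymour}.

\section{PRELIMINARIES}

\noindent Put $d=n+1$. Let $\Sn\subset\R^d$ be the unit sphere, $\so$ the space of skew-symmetric matrices, and $P(x)=I-xx^\top$. Norms are Euclidean or induced, and $\one$ is a vector of ones. Graphs $\mathcal{G}=(\mathcal{V},\mathcal{E})$ are simple, undirected, and connected, with $N\geq2$ nodes. A periodic orbit is an \emph{attracting cycle} if it is nonconstant and all its Floquet multipliers, apart from a simple multiplier $1$, lie in the open unit disc. Such an orbit attracts a neighborhood exponentially and persists under $C^1$-small perturbations.

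\subsection{The Lohe model}

\noindent The states $x_i\in\Sn$ obey
\begin{equation}\label{eq:lohe}
\dot x_i=\Omega_ix_i+P(x_i)\sum_{j}k_{ij}x_j,
\end{equation}
with frequencies $\Omega_i\in\so$. The gains satisfy $k_{ij}=k_{ji}>0$ on edges and vanish otherwise. For zero frequencies, \eqref{eq:lohe} is the gradient descent flow of the disagreement function
\[
V=\tfrac12\sum_{\{i,j\}\in\mathcal{E}}k_{ij}\|x_i-x_j\|^2 .
\]
We call $V$ \emph{Morse--Bott} if its critical set is a finite disjoint union of compact connected submanifolds whose tangent spaces are the kernels of $\Hess V$.

For tangent vectors $v_i\perp x_i$ along a solution, write $\mathrm{D}v_i=P(x_i)\dot v_i$. The variational equation of \eqref{eq:lohe} is
\begin{equation}\label{eq:var}
\mathrm{D}v_i=P(x_i)\Omega_iv_i+\sum_jk_{ij}\bigl(P(x_i)v_j-\ip{x_i}{x_j}v_i\bigr).
\end{equation}
A self-loop would contribute nothing to \eqref{eq:lohe} or \eqref{eq:var}.

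\subsection{Notions of synchronization}

\noindent We use the terminology of \cite{source}.

\begin{definition}
A configuration is \emph{practically synchronized} if it lies in an open convex cone of angle less than $\pi/2$. It is \emph{dispersed} if it lies in no open hemisphere. The model has \emph{almost global practical synchronization} if, for Lebesgue almost every initial condition, the solution is practically synchronized at all sufficiently late times.
\end{definition}

\section{MAIN RESULTS}

\noindent Each theorem is followed by a sketch. The complete proofs are in the Appendix.

\begin{theorem}\label{th:counter}
For every $n\geq2$ there is a connected graph with the following property. Let all its gains equal $1$. For every $\varepsilon>0$ there is a nonempty open set of constant frequencies $(\Omega_i)\in\so^N$, all with $\max_i\|\Omega_i\|<\varepsilon$, for which \eqref{eq:lohe} has an attracting cycle. Every point of the cycle is dispersed and satisfies $\|\frac1N\sum_ix_i\|<\varepsilon$. Moreover, the solutions from a nonempty open set of initial conditions are dispersed for all $t\geq0$.
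\end{theorem}

\emph{Proof sketch:} We arrange the agents in antipodal pairs of clusters, so that the forces between clusters cancel. This gives a continuum of equilibria of the homogeneous model, all exponentially unstable. Small frequencies pin all pairs but one. The remaining pair moves slowly around a loop. We can prescribe this loop to any accuracy, because the collective motion of a sufficiently large complete graph can approximate any odd vector field on $\Sn$, up to a change of time scale.

Perturbations that break the antipodal symmetry obey a slowly varying, nearly symmetric linear system. We choose the gains so that its $J$ highest eigenvalues have negative sum and so that each two consecutive ones among them meet at a conical intersection. Pushing the loop across the $j$th intersection reverses the sign of the $j$th coefficient of the characteristic polynomial of the monodromy matrix. By the Poincar\'e--Miranda theorem, some loop makes the first $J-1$ coefficients vanish. The others are exponentially small, so all these multipliers are small. \epf

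\begin{theorem}\label{th:generic}
Let $n\geq2$ and let $\mathcal{G}$ be connected. There is a nonzero polynomial in the gains such that, for all positive gains outside its zero set, $V$ is Morse--Bott.

Whenever $V$ is Morse--Bott there are $\varepsilon_0,C>0$, depending on $n$, $\mathcal{G}$, and the gains, such that the following holds. If $\max_i\|\Omega_i-\Omega\|\leq\varepsilon\leq\varepsilon_0$ for some constant $\Omega\in\so$, then for almost every initial condition
\begin{equation}\label{eq:limsup}
\limsup_{t\to\infty}\,\max_{i,j}\|x_i(t)-x_j(t)\|\leq C\varepsilon,
\end{equation}
and the model has almost global practical synchronization. The $\Omega_i$ may depend continuously on time.
\end{theorem}

\emph{Proof sketch:} If the unit length constraint is dropped, then the pairs of gains and equilibria are parametrized by open subsets of finitely many vector bundles. Sard's theorem, applied to these, yields the Morse--Bott property. Along each critical manifold other than consensus, the unstable eigenvalues then stay away from zero. A cone argument shows that only a null set of solutions can remain near such a manifold. The function $V$ forces every solution to remain eventually near one critical manifold. \epf

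\begin{remark}
The graph in Theorem~\ref{th:counter} does not depend on $\varepsilon$. For small $\varepsilon$ the frequencies therefore satisfy the bound of \cite{source}. There is no conflict with the theorem proved there, which concerns equilibria only. Attracting cycles also persist under small changes of the gains. Hence, on this graph, any valid threshold $\varepsilon_0$ in Theorem~\ref{th:generic} tends to zero as the gains tend to $1$. Even for generic gains, $\varepsilon_0$ cannot be replaced by a positive continuous function defined for all positive gains.
\end{remark}

\section{FUTURE WORK}

\noindent Theorem~\ref{th:counter} is an existence result. Its graph is large, and we give no lower bound on the size of the open sets of frequencies or of the basins. It would be useful to find the smallest such graph. For design purposes, the next step is an explicit estimate of $\varepsilon_0$ in terms of the distance from the gains to the exceptional hypersurface.

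\appendix

\noindent Parts A--F prove Theorem~\ref{th:counter}. Parts G and H are independent of them and prove Theorem~\ref{th:generic}.

\subsection{Slowly varying linear systems}

\noindent List the eigenvalues of a real symmetric matrix as $\lambda_1\geq\lambda_2\geq\cdots$. A loop $S(s)$, $s\in\R/\mathbb{Z}$, of such matrices has \emph{gap $j$} if $\lambda_j>\lambda_{j+1}$ for all $s$. Its $j$ highest eigenvectors then span a vector bundle over the circle. Put $\sigma_j=1$ if this bundle is orientable and $\sigma_j=-1$ otherwise. This sign is unchanged by homotopies that keep gap $j$.

\begin{definition}
A family of $C^1$ loops $S_p$, depending $C^1$-continuously on $p\in[-1,1]^{J-1}$, is \emph{essential} if:
\begin{itemize}
\item[(E1)] for each $j<J$, the loops on the faces $p_j=\pm1$ have gap $j$, and $\sigma_j$ has opposite values on these two faces;
\item[(E2)] $\lambda_1+\dots+\lambda_J<0$ for all $s$ and $p$.
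\end{itemize}
\end{definition}

Both conditions persist under uniformly small perturbations.

\begin{lemma}\label{le:slow}
For an essential family there are $\vartheta,T_*>0$ with the following property. Let $T_p\geq T_*$ be continuous in $p$, and let the matrix $C_p(t)$ be continuous in $(p,t)$ with
\[
\|C_p(t)-S_p(t/T_p)\|\leq\vartheta,\qquad 0\leq t\leq T_p.
\]
Then, for some $p$, the transition matrix $\Phi_p$ of $\dot v=C_p(t)v$ over $[0,T_p]$ has spectral radius less than $1$.
\end{lemma}

\pf Up to sign, the coefficients of the characteristic polynomial of $\Phi_p$ are the continuous functions $\varphi_j(p)=\tr\wedge^j\Phi_p$. The matrix $\wedge^j\Phi_p$ is the transition matrix of the induced system on the $j$th exterior power. The coefficient matrix of that system is within $j\vartheta$ of a symmetric matrix with top eigenvalue $\lambda_1+\dots+\lambda_j$.

Let $j<J$ and $p_j=\pm1$. This top eigenvalue is then separated from the others by some $g>0$, uniformly on the face. Choose an orthonormal frame $U(s)$, $s\in[0,1]$, with uniformly bounded derivative, whose first vector is the top eigenvector. Then $U(0)^\top U(1)=\diag(\sigma_j,U')$ with $U'$ orthogonal. Pass to this frame and remove the positive scalar factor $\exp\int(\lambda_1+\dots+\lambda_j)\,dt$. With $\vartheta'=\vartheta+1/T_*$, the coordinates $u=(u_1,u')$ satisfy
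\[
|\dot u_1|\leq O(\vartheta')\|u\|,\quad \tfrac{d}{dt}\|u'\|\leq-g\|u'\|+O(\vartheta')\|u\|.
\]
For small $\vartheta'$, the resulting transition matrix $\Psi$ therefore maps the cone $\|u'\|\leq u_1$ into the cone $\|u'\|\leq\varrho u_1$, where $\varrho=O(\vartheta')+e^{-gT_*}$. Apply this to $e_1$ and $e_1\pm e_i$. We find that $\Psi_{11}>0$ and that all entries outside the first row have modulus at most $\varrho\Psi_{11}$. Hence $\varphi_j(p)$ is a positive multiple of
\[
\tr\bigl(\diag(\sigma_j,U')\Psi\bigr)=\Psi_{11}(\sigma_j+O(\varrho)),
\]
and has the sign $\sigma_j$.

The Poincar\'e--Miranda theorem \cite{kulpa} states that a continuous map $[-1,1]^{J-1}\to\R^{J-1}$ has a zero if its $j$th component has opposite signs on the faces $p_j=\pm1$ for every $j$. So $\varphi_1=\dots=\varphi_{J-1}=0$ at some $p$. By (E2), $\lambda_J<0$, and there is $b>0$ with $\lambda_1+\dots+\lambda_j\leq-b$ for all $j\geq J$. For these $j$ we get $\|\wedge^j\Phi_p\|\leq e^{(j\vartheta-b)T_p}$. Thus all non-leading coefficients, and hence all roots, are small when $\vartheta$ is small and $T_*$ is large. \epf

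\subsection{Two building blocks}

\noindent Fix points $\xi_1,\dots,\xi_r\in\Sn$, called \emph{static}, and put $P_c=P(\xi_c)$. We choose them so that, after any four indices are deleted, the remaining ones satisfy:
\begin{itemize}
\item[(i)] the $P_c$ span the symmetric $d\times d$ matrices;
\item[(ii)] every unit vector $a$ has $\ip{P_ca}{P_{c'}a}<0$ for some $c,c'$.
\end{itemize}
This is possible. The span of all $P(\xi)$ contains $I$, and so all $\xi\xi^\top$. For a unit vector $a'\perp a$ and $0<\phi<\pi/4$, the points $a\cos\phi\pm a'\sin\phi$ give the value $-\sin^2\!\phi\cos2\phi$ in (ii). By compactness a finite set satisfies (i) and (ii), and we list each of its points five times.

Add a variable point $\xi_0=y$, with $P_0=P(y)$. Fix orthogonal unit vectors $y_0,w_0$, both different from all $\pm\xi_c$, $c\geq1$. For a symmetric matrix $A$ indexed by $\{0,\dots,r\}$, define a symmetric operator on $\bigoplus_c\xi_c^\perp$ by
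\begin{equation}\label{eq:B}
(B_A(y)u)_c=P_c\sum_{c'}A_{cc'}u_{c'}.
\end{equation}
Let $G(u,u')$ be the matrix with entries $\ip{u_c}{u'_{c'}}$, and let $\partial_w$ denote the derivative in $y$ along $w$.

\begin{lemma}\label{le:block}
There are symmetric matrices $A^+,A^-$ such that each $B_{A^\pm}(y_0)$ has simple spectrum. They and the eigenpairs $(\mu^\pm_l,u^\pm_l)$ near $y_0$, in decreasing order, satisfy the following at $y_0$.
\begin{itemize}
\item[(a)] $A^+$ has positive entries, $A^-$ has positive off-diagonal entries, and $A^+-A^-$ has nonnegative entries.
\item[(b)] $\mu_1^+=\mu_1^-$.
\item[(c)] The slopes $\partial_{w_0}\mu_l^s$, over all $(s,l)$, are distinct.
\item[(d)] For fixed signs $s,s'$, the differences $\mu_l^s-\mu_{l'}^{s'}$, over all $(l,l')$ with $(s,l)\neq(s',l')$, are distinct.
\item[(e)] For any two of the eigenvectors, equal or not, and any unit $w\perp y_0$, the matrices $G$ and $\partial_wG$ are linearly independent.
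\end{itemize}
\end{lemma}

\pf \emph{Step 1: the limiting problem.} Take $A=\diag(E_0,\dots,E_r)+qW$ with $q>0$ small and distinct $E_c>0$. Here $W$ is symmetric, with zero diagonal and all other entries positive. Put
\[
\theta_{cc'}=\frac{W_{cc'}^2}{E_c-E_{c'}},\qquad X_c=\sum_{c'\neq c}\theta_{cc'}P_{c'},
\]
and let $H_c$ be the restriction of $P_cX_c$ to $\xi_c^\perp$. A simple eigenvalue $\nu$ of $H_c$, with unit eigenvector $a$, has
\begin{equation}\label{eq:slope}
\partial_w\nu=-2\ip{a}{w}\ip{a}{\chi_c},
\end{equation}
where $\chi_0=X_0y$ and $\chi_c=\theta_{c0}y$ for $c\geq1$.

We can choose $W$ so that, at $y_0$, each $H_c$ has simple spectrum, $P_0\chi_0\neq0$, all slopes $\partial_{w_0}\nu$ are nonzero and distinct, and the differences $\nu-\nu'$ over ordered pairs of different eigenpairs are distinct. Indeed, each single requirement is open and involves at most four indices $c$. By (i), the matrices $X_c(y_0)$ for these indices can be varied freely and independently through the entries $W_{cc'}$ with $c'$ static and not among them. This leaves their $\theta_{c0}$ fixed. We may thus arrange $P_0\chi_0\neq0$, move the eigenvalues at will, and rotate the eigenframe of $H_c$ with $P_c\chi_c$ fixed. For $w=w_0$, the quadratic form \eqref{eq:slope} is a product of two nonzero linear forms on $\xi_c^\perp$. Since $n\geq2$, it is not a multiple of $\|a\|^2$. Generic rotations therefore make the slopes nonzero and distinct.

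\emph{Step 2: small $q$.} Seek an eigenvalue $E_c+q^2\nu$ of $B_A$ with eigenvector $u_c=a$ and $u_{c'}=qb_{c'}$ for $c'\neq c$. The equations are $\|a\|=1$ and
\begin{align*}
\nu a&=\textstyle\sum_{c'\neq c}W_{cc'}P_cb_{c'},\\
(E_c-E_{c'}+q^2\nu)b_{c'}&=P_{c'}\bigl(W_{c'c}a+q\textstyle\sum_{c''\neq c}W_{c'c''}b_{c''}\bigr).
\end{align*}
At $q=0$ they reduce to $H_ca=\nu a$. The implicit function theorem gives solutions that are analytic in $(q,y)$, and these account for all eigenpairs. So for small $q>0$ the spectrum is simple, the slopes are nonzero and distinct, and the differences are distinct.

\emph{Step 3: property (e).} This property is unaffected if the entries of $G$ are multiplied by nonzero constants, or if $G$ is multiplied by a nonvanishing function. It is also $C^1$-open. It thus suffices to check it for $G^0=(\ip{P_ca}{P_{c'}a'})_{c,c'}$, where $a,a'$ are eigenvectors of the limiting problem.

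By (i), $G^0\neq0$. Suppose that $\partial_wG^0=tG^0$. Products of two symmetric matrices span all matrices, so the static entries give $\partial_w(aa'^\top)=t\,aa'^\top$. As $a,a'$ are unit vectors, $t=0$ and $\partial_wa=\partial_wa'=0$. The row $c=0$ now gives
\[
0=(\partial_wP_0)a=-\ip{a}{y_0}w-\ip{a}{w}y_0,
\]
so $a$ is orthogonal to $y_0$ and $w$. If $a$ belongs to a static index $c$, then $\ip{a}{\chi_c}=0$. If it belongs to $c=0$, differentiate $P_0X_0a=\nu a$ and pair with $w$ to get $\ip{a}{\chi_0}=0$. In both cases \eqref{eq:slope} gives $\partial_{w_0}\nu=0$, a contradiction.

\emph{Step 4: the second block.} The top eigenvector $u$ belongs to the index $c$ with the largest $E_c$. Hence each $u_{c'}/q$, $c'\neq c$, tends to a positive multiple of $P_{c'}a$. By (ii), $\ip{u_{c'}}{u_{c''}}<0$ for some $c'\neq c''$ when $q$ is small. Fix such a $q$ and put $A^+=A$.

Decrease the entries $(c',c'')$ and $(c'',c')$ slightly to obtain $\tilde A$. This raises the top eigenvalue at $y_0$ to some $\tilde\mu>\mu_1^+(y_0)$. The properties above persist, including (e) for mixed pairs. Set
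\[
A^-=\tau\tilde A-(\tau\tilde\mu-\mu_1^+(y_0))I,
\]
with $\tau<1$ so close to $1$ that $\tau\tilde\mu>\mu_1^+(y_0)$. Then (a), (b), and (e) hold. The spectra are simple and the slopes are nonzero, so the mixed cases of (c) and (d) exclude only finitely many $\tau$. \epf

\subsection{A chain of conical intersections}

\noindent Let $\mathcal{I}=\{0,\dots,r\}\times\{1,\dots,2L\}$, and call the first component $c(i)$ of $i\in\mathcal{I}$ its \emph{cluster}. For a symmetric matrix $M$ indexed by $\mathcal{I}$, define $B_M(y)$ on $\bigoplus_i\xi_{c(i)}^\perp$ as in \eqref{eq:B}. We regard it as a matrix by fixing a smooth orthonormal tangent frame on the open hemisphere around each of $y_0,\xi_1,\dots,\xi_r$.

Call $M$ \emph{admissible} if its off-diagonal entries are positive and $\sum_{j:\,c(j)=c(i)}M_{ij}>0$ for every $i$. This is an open condition. Call a vector field $f$ on $\Sn$ \emph{odd} if $f(-x)=-f(x)$.

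\begin{proposition}\label{pr:chain}
There are $L$, $J$, an admissible rational $M$, and loops $\gamma_p$ in the hemisphere around $y_0$ such that the family $B_M(\gamma_p(s))$ is essential. Each $\gamma_p$ is an attracting cycle of a smooth odd vector field $f_p$ that depends smoothly on $p$.
\end{proposition}

\pf Let $\Delta\subset\Sn$ be a small closed two-dimensional geodesic disc, centered at $y_0$ and tangent to $w_0$. Let $\Gamma\subset\operatorname{int}\Delta$ be a closed geodesic segment with midpoint $y_0$ and direction $w_0$. We take $\Delta$ so small that the spectra in Lemma~\ref{le:block} stay simple, that (e) holds throughout $\Delta$, that (c) holds along $\Gamma$, and that the differences in (d) have disjoint ranges over $\Delta$. Fix $R>\max_\Delta|\mu_l^\pm|$ for all $l$.

\emph{Step 1: shifted copies.} Let $L$ be large and even. Let $\mathcal{L}$ be the Laplacian of the path with $L$ nodes and weights $2R$. Its eigenvalues are $\ell_t=4R(1-\cos(\pi t/L))$, $0\leq t<L$. Let $\Pi_\pm$ be the orthogonal projections of $\R^2$ onto $(1,\pm1)$. For small $\zeta>0$ put
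\begin{align*}
M^0={}&(A^+\otimes\Pi_++A^-\otimes\Pi_-)\otimes I\\
&-I\otimes I\otimes\mathcal{L}+\zeta\one\one^\top .
\end{align*}
Its off-diagonal entries are positive by (a). Its row sums within cluster $c$ equal $A^+_{cc}+2L\zeta$. So $M^0$ is admissible.

An orthogonal change of basis in $\R^2\otimes\R^L$ splits $M^0$ into the blocks $A^\pm-\ell_tI$, except that the block $(+,0)$ also receives the term $2L\zeta\one\one^\top$. The operator $B_{M^0}$ splits accordingly. We call the eigenvalue functions of its blocks \emph{branches}. For small $\zeta$, (c) and (d) give:
\begin{itemize}
\item[(P1)] Branches of one block never meet on $\Delta$. For two given blocks, at most one pair of branches meets on $\Delta$, and the difference of that pair has nonzero derivative along $\Gamma$.
\end{itemize}
Now add to each block a generic multiple of the identity, so small that admissibility and (P1) persist. We keep the name $M^0$. By (P1), different meeting pairs belong to different pairs of blocks, so their differences are shifted independently. Sard's theorem then gives:
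\begin{itemize}
\item[(P2)] Zero is a regular value of the difference of each meeting pair. The set $Y_0\subset\Delta$ of points where more than one pair meets is finite and disjoint from $\Gamma$.
\end{itemize}

Let $J$ be half the dimension of $B_{M^0}$. The $J$ highest eigenvalues lie within $R$ of the numbers $-\ell_t$, $t<L/2$, all counted with the same multiplicity. These $\ell_t$ are at most $4R$, and their mean tends to $4R(1-2/\pi)>R$ as $L\to\infty$. For large $L$ we thus have, on $\Delta$,
\begin{equation}\label{eq:sum}
\lambda_1+\dots+\lambda_J<0,\qquad\lambda_J\geq-5R .
\end{equation}

\emph{Step 2: every gap $j<J$ closes on $\Gamma$.} By (b) and (c), $\mu_1^+-\mu_1^-$ exceeds some $b>0$ at one end of $\Gamma$ and is below $-b$ at the other. Take $L>4\pi R/b$, so that $\ell_{t+1}-\ell_t<b$. Let $\psi_t^\pm$ be the top branch of block $(\pm,t)$. It is arbitrarily close to $\mu_1^\pm-\ell_t$. At the first end, $\psi_0^+$ is the highest branch and $\psi_{t+1}^+>\psi_t^-$ for all $t$. At the second end the same holds with the signs exchanged.

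Suppose that $\lambda_j>\lambda_{j+1}$ along $\Gamma$. Then the set of the $j$ highest branches is the same at both ends. It contains $\psi_0^\pm$ and, by induction, all $\psi_t^\pm$. But $\psi_{L-1}^\pm<-5R$ for large $L$, contrary to \eqref{eq:sum}.

So $\lambda_j=\lambda_{j+1}$ at some $y_j\in\Gamma$. By (P2), exactly one pair of branches meets there, and the $y_j$ are distinct. By (P1), they belong to different pairs of blocks.

\emph{Step 3: coupling the blocks.} Consider $M=M^0+\eta K$, where $K$ is symmetric and has zero diagonal blocks in the block basis. Let $\psi,\psi'$ be a meeting pair with unit eigenvectors $u,u'$, and put $g=\ip{u}{B_Ku'}$. This is the Frobenius product of $G(u,u')$ with the corresponding off-diagonal block of $K$.

For the pair that meets at $y_j$, use (e) to choose this block so that $g(y_j)=0$ and $g$ has nonzero derivative there along the curve $\psi=\psi'$. Then $y_j$ is a regular zero of $(\psi-\psi',g):\Delta\to\R^2$. These choices do not interfere, since they concern different blocks of $K$. Because $G\neq0$, parametric transversality lets us perturb $K$ so that this map has only regular zeros for every meeting pair. The $y_j$ move slightly and keep their names. Let $Y$ be the finite set consisting of $Y_0$ and all these zeros.

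On a compact set where $\psi,\psi'$ are separated from the other branches, project $u,u'$ onto the perturbed spectral subspace and orthonormalize them symmetrically. In this continuous frame, first-order perturbation theory \cite{kato} represents $B_M$ on that subspace by
\begin{equation}\label{eq:two}
\begin{pmatrix}\psi&\eta g\\ \eta g&\psi'\end{pmatrix}+O(\eta^2).
\end{equation}
Hence $B_M$ has simple spectrum on any given compact subset of $\Delta\setminus Y$ when $\eta>0$ is small.

\emph{Step 4: the loops.} Choose a smooth Jordan curve $\gamma\subset\operatorname{int}\Delta$ through $y_1,\dots,y_{J-1}$ that avoids the rest of $Y$. Choose small disjoint closed coordinate discs $\Delta_j$ centered at $y_j$ such that $\Delta_j\cap Y=\{y_j\}$, only one pair of branches meets in $\Delta_j$, and $\gamma\cap\Delta_j$ is a diameter. Inside $\Delta_j$, take the coordinate field normal to this diameter times a bump function that is positive at $y_j$. Let $\gamma_p$ be the image of $\gamma$ under the time-$p_j$ flows of these fields. For $p_j=1$ and $p_j=-1$, the loop passes on opposite sides of $y_j$ and avoids a smaller open concentric disc $U_j$.

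Take $\eta$ so small that the spectrum of $B_M$ is simple on $(\gamma\cup\bigcup_j\Delta_j)\setminus\bigcup_jU_j$ and that all gaps except the $j$th stay open on $\Delta_j$. Then the loops with $p_j=\pm1$ have gap $j$.

Along $\partial\Delta_j$, the vector $(\psi-\psi',g)$ winds once around zero. So does the traceless part of \eqref{eq:two}, as one sees after dividing its off-diagonal entry by $\eta$. The $j$th eigenvector therefore changes sign along $\partial\Delta_j$. The bundle of the first $j-1$ eigenvectors extends over $\Delta_j$ and is orientable. Thus $\sigma_j=-1$ on $\partial\Delta_j$. Two loops whose parameters differ only in $p_j=\pm1$ differ by one turn around the annulus $\Delta_j\setminus U_j$. This proves (E1). Admissibility and \eqref{eq:sum}, and so (E2), persist up to an immaterial change in the lower bound for $\lambda_J$. Finally, replace $M$ by a nearby rational symmetric matrix.

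In a tubular neighborhood of $\gamma$ in $\Sn$, take a field that follows $\gamma$ with period $1$ and contracts the normal directions, and cut it off. Extend the flows above to $\Sn$ with support in the hemisphere, and use them to push this field forward. Its odd extension is $f_p$. \epf

\subsection{Collective motion of a complete graph}

\noindent Consider $m$ agents with frequencies $\omega=(\omega_\alpha)\in\so^m$ and
\begin{equation}\label{eq:clique}
\dot z_\alpha=\omega_\alpha z_\alpha+P(z_\alpha)\bar z,\qquad \bar z=\tfrac1m\textstyle\sum_\alpha z_\alpha .
\end{equation}
For $\omega=0$, the consensus set is a compact manifold of equilibria with normal eigenvalues $-1$. By Fenichel's theorem \cite{fenichel}, such a manifold persists for small $\omega$ as a normally attracting invariant manifold. It has any prescribed finite smoothness, jointly in the point and in $\omega$.

Parametrize this manifold by $x=\bar z/\|\bar z\|$, and write the motion on it as $\dot x=F(x,\omega)$. On it, $z_\alpha=x+O(\|\omega\|)$. Attracting cycles and hyperbolic sinks of $F$ are attracting cycles and hyperbolic sinks of \eqref{eq:clique}.

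\begin{proposition}\label{pr:univ}
There are finite-dimensional spaces $\mathcal{W}_1\subset\mathcal{W}_2\subset\cdots$ of odd vector fields whose union is $C^1$-dense in the smooth odd fields. The space $\mathcal{W}_2$ contains the gradients of all quadratic forms. For each $h$ there is an $m$ with the following property. For every compact $\mathcal{F}\subset\mathcal{W}_h$ and all small $\delta>0$ there are frequencies $\omega(\delta,f)=O(\delta)$, continuous in $f\in\mathcal{F}$, such that
\[
F(\cdot,\omega(\delta,f))=\delta^{h+1}(f+O(\delta))
\]
in $C^1$, uniformly on $\mathcal{F}$.
\end{proposition}

\pf \emph{Step 1: Taylor coefficients.} On the invariant manifold write $z_\alpha=c_\alpha x+b_\alpha$, where $b_\alpha\perp x$ and $c_\alpha=(1-\|b_\alpha\|^2)^{1/2}$. Then $\sum_\alpha b_\alpha=0$ and $\bar z=\rho x$, with $\rho$ the mean of the $c_\alpha$. Let $\nabla$ be the covariant derivative. Projecting \eqref{eq:clique} onto $x^\perp$ gives
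\begin{align}
F+b_\alpha={}&c_\alpha\omega_\alpha x+P(x)\omega_\alpha b_\alpha+(1-\rho c_\alpha)b_\alpha\nonumber\\
&+(1-c_\alpha)F-\nabla_Fb_\alpha.\label{eq:rec}
\end{align}
The part of degree $l$ in $\omega$ on the right involves only terms of $F$ and $b$ of lower degree. Its mean over $\alpha$ is the degree $l$ term $F_l$ of $F$, and the remainder is $b_{\alpha,l}$.

Let $\beta=\sum_{l\geq1}\beta_l(x,\Omega)$ be the formal solution of \eqref{eq:rec} for one agent of frequency $\Omega$ when $F=0$ and $\rho=1$. That is, $\beta\perp x$ and
\begin{equation}\label{eq:beta}
(1-\beta\cdot\beta)^{1/2}(\Omega x-\beta)+P(x)\Omega\beta=0.
\end{equation}
Define the moments $\mathsf{m}_l=\frac1m\sum_\alpha\omega_\alpha^{\otimes l}$. By induction, $b_{\alpha,l}-\beta_l(x,\omega_\alpha)$ is a polynomial in $\omega_\alpha,\mathsf{m}_1,\dots,\mathsf{m}_l$ of weighted degree $l$, each of whose monomials contains a moment. The degree $l$ part of the right side of \eqref{eq:rec} has the same form as $b_{\alpha,l}$, but without $\mathsf{m}_l$. Taking its mean gives
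\begin{equation}\label{eq:Fl}
F_l=\mathcal{B}_l\mathsf{m}_l+\mathcal{N}_l(\mathsf{m}_1,\dots,\mathsf{m}_{l-1}).
\end{equation}
Here $\mathcal{B}_l$ is the linear map on symmetric tensors with $\mathcal{B}_l\Omega^{\otimes l}=\beta_l(\cdot,\Omega)$, and $\mathcal{N}_l$ is polynomial. Both take values in the smooth vector fields, are independent of $m$, and are $\mathsf{O}(d)$-equivariant, like the recursion. Let $\mathcal{W}_h$ be the sum of the images of $\mathcal{B}_1,\dots,\mathcal{B}_h$. Equivariance under $-I$ shows that its elements are odd.

\emph{Step 2: prescribing the moments.} Let $\mathsf{m}_l^0$ be the moments of the standard Gaussian law on $\so$. They are invariant under conjugation. At these moments, each $F_l$ is therefore an $\mathsf{O}(d)$-invariant vector field, and so is zero.

We claim that, for some $m$, all moments of orders $1,\dots,h+1$ near the Gaussian ones are attained by an $m$-tuple that depends smoothly on them. Let $\phi=(\phi_i)$ list the monomials on $\so$ of degrees $1,\dots,h+1$. For independent Gaussian samples $g_\alpha$, consider the polynomial map
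\[
\Theta_m(t)=\frac1m\sum_{\alpha=1}^m\phi\Bigl(g_\alpha+\sum_it_i\grad\phi_i(g_\alpha)\Bigr).
\]
Its coefficients converge almost surely as $m\to\infty$. At $t=0$, the limit map has the value $\mathbb{E}\phi$ and the positive definite derivative $(\mathbb{E}\ip{\grad\phi_i}{\grad\phi_j})_{ij}$. So some $\Theta_m$ takes the value $\mathbb{E}\phi$ at a point with invertible derivative. Its local inverse proves the claim.

Write $f\in\mathcal{W}_h$ as $\sum_{l\leq h}\mathcal{B}_l\mathsf{u}_l$, with $\mathsf{u}_l$ linear in $f$, and put $\mathsf{u}_{h+1}=0$. Let $\hat\omega$ be the tuple with moments $\mathsf{m}_l^0+\delta^{h+1-l}\mathsf{u}_l$ for $l\leq h+1$. By \eqref{eq:Fl},
\[
F_l(\cdot,\hat\omega)=\delta^{h+1-l}\mathcal{B}_l\mathsf{u}_l+O(\delta^{h+2-l}).
\]
Taylor's formula shows that $\omega(\delta,f)=\delta\hat\omega$ has the required property.

\emph{Step 3: density.} We use the decomposition of vector fields into spherical harmonics \cite{folland}. For $l\geq1$, let $\mathcal{Y}_l$ consist of the gradients of complex spherical harmonics of degree $l$. Let $\mathcal{D}_l$ consist of the homogeneous polynomial fields $f$ of degree $l$ with harmonic components, $x\cdot f=0$, and $\operatorname{div}f=0$. For $n\geq2$, each of these spaces is irreducible under $\mathsf{O}(d)$, and their sum is dense in the smooth complex vector fields in the $C^\infty$ topology. The odd ones are $\mathcal{Y}_{2j+2}$ and $\mathcal{D}_{2j+1}$, $j\geq0$. It suffices to find a nonzero element of each in the complexified image of $\mathcal{B}_{2j+2}$ and $\mathcal{B}_{2j+1}$, respectively.

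Since $\beta_l$ is polynomial in $\Omega$, we may take $\Omega$ complex, with the dot product extended bilinearly. Let $v=e_1+\mathrm{i}e_2$ and $\Omega=ve_3^\top-e_3v^\top$. Then $\Omega^2x=-(v\cdot x)v$ and $\Omega^3=0$. For small $t$ put $\tau=t^2(v\cdot x)^2$, and let $c$ be the root near $1$ of $c^4-c^2+\tau=0$.

The vector $z=(cI-t\Omega)^{-1}x$ satisfies $x\cdot z=c$, and hence $z\cdot z=1$. Projecting $cz-t\Omega z=x$ onto $x^\perp$ shows that $P(x)z$ solves \eqref{eq:beta} for $t\Omega$. Thus
\[
\beta(x,t\Omega)=tc^{-2}\,\Omega x-t^2c^{-3}(v\cdot x)P(x)v .
\]
Now $c^{-2}=(1-\tau c^{-2})^{-1}$ is the Catalan series in $\tau$. It has strictly positive coefficients, and so does $c^{-3}=(1-\tau c^{-2})^{-3/2}$. Therefore $\beta_{2j+1}$ is a nonzero multiple of $(v\cdot x)^{2j}\Omega x\in\mathcal{D}_{2j+1}$, and $\beta_{2j+2}$ is a nonzero multiple of $\grad(v\cdot x)^{2j+2}\in\mathcal{Y}_{2j+2}$. Finally, $\mathcal{Y}_2$ consists of the gradients of the quadratic forms. \epf

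\subsection{The weighted network}

\noindent Take $M$ and $f_p$ from Proposition~\ref{pr:chain}. By Proposition~\ref{pr:univ} and a finite partition of unity in $p$, we can approximate $f_p$ in $C^1$, uniformly in $p$, by a continuous family in one space $\mathcal{W}_h$ with $h\geq2$. The attracting cycles persist. Parametrized by $\R/\mathbb{Z}$ proportionally to time, they still give an essential family. We keep the names $f_p$ and $\gamma_p$.

For $c\geq1$, the field $f^c=\frac12\grad\ip{x}{\xi_c}^2\in\mathcal{W}_h$ has a hyperbolic sink at $\xi_c$. Fix $m$ as in Proposition~\ref{pr:univ} and a rational $\kappa>2\|M\|$. Put $\omega^0=\omega(\delta,f_p)$ and $\omega^c=\omega(\delta,f^c)$, and multiply the right side of \eqref{eq:clique} by $\kappa$.

For small $\delta$, the resulting systems have hyperbolic sinks $z^c$ for $c\geq1$ and an attracting cycle $z^0(t)$ of period $T_p$ for $c=0$. The cycle and its period are continuous in $p$. As $\delta\to0$ we have, uniformly in $p$ and $t$,
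\begin{equation}\label{eq:limit}
\begin{gathered}
T_p\to\infty,\qquad \dot z^0\to0,\qquad z^c_\alpha\to\xi_c\quad(c\geq1),\\
z^0_\alpha(t)-\gamma_p(t/T_p)\to0 .
\end{gathered}
\end{equation}

Let $\Lambda$ be the Laplacian on $\mathcal{I}$ with weights $M_{ij}$ between distinct indices of the same cluster, and put $Q=M+\Lambda$. By admissibility, $Q$ is entrywise nonnegative, and it is positive on the diagonal and between different clusters. The nodes of the network are the triples
\[
(i,s,\alpha)\in\mathcal{I}\times\{\pm1\}\times\{1,\dots,m\}.
\]
Discarding self-loops, we assign the gains
\begin{itemize}
\item $\kappa/m$ between $(i,s,\alpha)$ and $(i,s,\alpha')$;
\item $M_{ij}$ between $(i,s,\alpha)$ and $(j,s,\alpha)$ if $c(i)=c(j)$, $i\neq j$;
\item $Q_{ij}/2$ between $(i,s,\alpha)$ and $(j,s',\alpha)$ for all $s,s'$, whenever $Q_{ij}>0$.
\end{itemize}
This network is connected and has rational gains. It does not depend on $\delta$ or $p$.

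Give node $(i,s,\alpha)$ the frequency $\kappa\omega_\alpha^{c(i)}$. Then
\begin{equation}\label{eq:orbit}
x_{i,s,\alpha}(t)=s\,z_\alpha^{c(i)}(t)
\end{equation}
is a periodic solution of \eqref{eq:lohe}. Indeed, \eqref{eq:clique} is invariant under $z\mapsto-z$, edges of the second kind join equal states, and the contributions of the third kind cancel in pairs.

The tangent spaces at $z$ and $-z$ are the same subspace of $\R^d$. Write $v_{i,s}=(v_{i,s,\alpha})_\alpha$. Let $\mathcal{J}_c$ be the operator in \eqref{eq:var} for the complete graph along $z^c$, and let $\mathcal{P}_c=\diag(P(z_\alpha^c))_\alpha$. Along \eqref{eq:orbit}, equation \eqref{eq:var} reads
\begin{align*}
\mathrm{D}v_{i,s}={}&\mathcal{J}_{c(i)}v_{i,s}-\textstyle\sum_j\Lambda_{ij}v_{j,s}\\
&+\tfrac12\mathcal{P}_{c(i)}\textstyle\sum_jQ_{ij}(v_{j,+}+v_{j,-}).
\end{align*}
In the variables $v_i^\pm=v_{i,+}\pm v_{i,-}$ it splits into
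\begin{align}
\mathrm{D}v_i^-&=\mathcal{J}_{c(i)}v_i^--\textstyle\sum_j\Lambda_{ij}v_j^-,\label{eq:minus}\\
\mathrm{D}v_i^+&=\mathcal{J}_{c(i)}v_i^++\mathcal{P}_{c(i)}\textstyle\sum_jM_{ij}v_j^+.\label{eq:plus}
\end{align}

The multipliers of \eqref{eq:minus} are those of the $z^c$ over time $T_p$, multiplied by $e^{-\ell T_p}$, where $\ell$ runs over the eigenvalues of $\Lambda$ on cluster $c$. Each cluster has one zero eigenvalue, and the others are positive. So \eqref{eq:minus} has a simple multiplier $1$, and all its other multipliers lie in the open unit disc.

Express \eqref{eq:plus} in the tangent frames fixed in Part C. These are periodic along the orbit, and their time derivatives tend to zero. By \eqref{eq:limit}, the coefficient matrix is $S_p(t/T_p)+o(1)$ uniformly, where
\[
S_p(s)=B_M(\gamma_p(s))\otimes I_m-\kappa I\otimes(I_m-\tfrac1m\one\one^\top).
\]
Since $\kappa>2\|M\|\geq2\|B_M\|$, the highest eigenvalues of $S_p$ are those of $B_M$, with eigenvectors $u\otimes\one$. Hence $S_p$ is essential. For every small $\delta$, Lemma~\ref{le:slow} gives a $p$ for which all multipliers of \eqref{eq:plus} lie in the open unit disc. For this $p$, \eqref{eq:orbit} is an attracting cycle, with frequencies of size $O(\delta)$.

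\subsection{Unit gains and proof of Theorem~\ref{th:counter}}

\noindent Rescale time by a fixed factor so that the gains $k_{ij}$ just constructed are integers. Let $D=\max_i\sum_jk_{ij}$, and fix an integer $H>2D$. Replace each node by a clique of $H$ nodes, all with its frequency. Replace each edge $\{i,j\}$ by a $k_{ij}$-regular bipartite graph between the two cliques. The result is a connected simple graph with unit gains, and it does not depend on $\delta$.

Configurations that are constant on each clique obey the weighted model, so the cycle lifts. By regularity of the bipartite graphs, \eqref{eq:var} splits along the cycle into vectors that are constant on each clique and vectors with zero sum on each clique. The first part is the variational equation of Part E. On the second part, the cliques contribute $-HI$, the other edges contribute an operator of norm at most $2D$, and the frequency terms are skew. This part contracts, so the lifted cycle is attracting.

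By \eqref{eq:orbit}, $\sum_ix_i=0$ on the cycle. The static points span $\R^d$, since a unit vector orthogonal to all of them would violate (ii). For small $\delta$, the origin is therefore interior to the convex hull of the agents, all along the cycle. This condition is open and implies dispersion. Given $\varepsilon$, take $\delta$ so small that all frequencies have norm below $\varepsilon$. Persistence of attracting cycles gives the open set of frequencies. Orbital stability gives the open set of initial conditions. \epf

\subsection{Generic gains give a Morse--Bott function}

\noindent Consider the symmetric $N\times N$ matrices $S$ with $S_{ij}<0$ on edges, $S_{ij}=0$ for all other $i\neq j$, and arbitrary diagonal. Partition this set into finitely many smooth semialgebraic manifolds $Z$, on each of which the rank is constant \cite[Ch.~9]{bcr}. With $X_i$ denoting the rows of $X$, the set
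\[
\mathcal{X}_Z=\{(S,X)\in Z\times\R^{N\times d}:\ SX=0,\ \text{all }X_i\neq0\}
\]
is open in a vector bundle over $Z$, and so is a manifold. Map it to the gains by
\[
\pi(S,X)_{ij}=-S_{ij}\|X_i\|\|X_j\|.
\]
For the gains $k=\pi(S,X)$, the normalized rows $x_i=X_i/\|X_i\|$ form a critical point of $V$, because $\sum_jk_{ij}x_j=S_{ii}\|X_i\|X_i$.

By the semialgebraic Sard theorem \cite[Ch.~9]{bcr}, the critical values of these finitely many maps form a semialgebraic set of dimension less than $|\mathcal{E}|$. This set lies in the zero set of a nonzero polynomial. Let $k$ be outside that zero set, and let $x$ be a critical point of $V$. Put $S_{ij}=-k_{ij}$ for $i\neq j$ and $S_{ii}=\sum_jk_{ij}\ip{x_i}{x_j}$. Then $(S,x)$ lies in some $\mathcal{X}_Z$, and $\pi(S,x)=k$. By \eqref{eq:var}, $(\Hess V\,v)_i=P(x_i)(Sv)_i$.

Let $v\in\ker\Hess V$. Since $\pi$ is a submersion at $(S,x)$, for each edge $\{i,j\}$ there is a curve of gains and critical points along which, to first order, only $k_{ij}$ changes, at unit rate. Differentiating $\grad V=0$ along it gives $\Hess V\,\dot x=\grad\ip{x_i}{x_j}$. Pairing with $v$, we obtain
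\[
\ip{v_i}{x_j}+\ip{x_i}{v_j}=0\qquad\text{for all }\{i,j\}\in\mathcal{E}.
\]
Consequently $\ip{x_i}{(Sv)_i}=\ip{v_i}{\sum_jk_{ij}x_j}=0$. The tangential part of $(Sv)_i$ vanishes as well, so $Sv=0$.

The curve $(S,x+tv)$ thus lies in $\mathcal{X}_Z$. As $v_i\perp x_i$, its initial velocity is in $\ker d\pi$, and so is tangent to the manifold $\pi^{-1}(k)$. Normalizing the rows maps $\pi^{-1}(k)$ smoothly into the critical set and sends this velocity to $v$. Hence the critical set contains a submanifold through $x$ with tangent space $\ker\Hess V$. By the implicit function theorem, the critical set is also contained, near $x$, in a submanifold of the same dimension. The two agree near $x$. By compactness, $V$ is Morse--Bott.

\subsection{Convergence and proof of Theorem~\ref{th:generic}}

\noindent Assume that $V$ is Morse--Bott. In the frame that rotates with $e^{t\Omega}$, the model has the form \eqref{eq:lohe} with time-dependent frequencies of norm at most $\varepsilon$. We work in this frame and measure distances in $\R^{Nd}$.

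\emph{Step 1: few solutions stay near a saddle manifold.} At a critical point let $B=-\Hess V$, extended by zero on the normal space of $(\Sn)^N$. We recall the trace computation of \cite{mtg,source}. Summing $\ip{v}{Bv}$ over the vectors $v_i=P(x_i)e$, with $e$ in an orthonormal basis, gives
\[
2\sum_{\{i,j\}\in\mathcal{E}}k_{ij}(1-\ip{x_i}{x_j})(n-1-\ip{x_i}{x_j}).
\]
For $n\geq2$ this is positive away from consensus.

Let $\mathcal{C}$ be a critical manifold other than consensus. The rank of $B$ is constant on $\mathcal{C}$. So its positive eigenvalues are at least some $\lambda>0$, and the orthogonal projection $\Pi\neq0$ onto their eigenvectors is smooth on $\mathcal{C}$. Also, $\Pi$ annihilates the tangent spaces of $\mathcal{C}$.

Let $x,x'$ be solutions and put $w=x'-x$. Suppose that $\|w\|\leq\varrho$ and $\operatorname{dist}(x,\mathcal{C})\leq\varrho$. Evaluate $B$ and $\Pi$ at the point of $\mathcal{C}$ nearest to $x$. Since $w$ is tangent to $(\Sn)^N$ there up to $O(\varrho)\|w\|$,
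\[
\dot w=Bw+O(\varrho+\varepsilon)\|w\|,\qquad\dot\Pi=O(\varrho+\varepsilon).
\]
Put $q=2\|\Pi w\|^2-\|w\|^2$. Because $(2\Pi-I)B\succeq\lambda\Pi$, small $\varrho$ and $\varepsilon$ give
\begin{equation}\label{eq:cone}
\dot q\geq2\lambda\|\Pi w\|^2-\lambda\|w\|^2=\lambda q .
\end{equation}

Let $\mathcal{T}$ be the closed set of states at time $t_0$ whose solutions stay within $\varrho/10$ of $\mathcal{C}$ for all $t\geq t_0$. Suppose that two of its points have $\|w\|<\varrho$ and $q>0$. By \eqref{eq:cone}, $\|w\|$ reaches $\varrho$, and at that time $\|\Pi w\|>\varrho/\sqrt2$. But both solutions are within $\varrho/10$ of $\mathcal{C}$, so $\|\Pi w\|\leq\varrho/5+O(\varrho^2)$. This is impossible for small $\varrho$.

Near each of its points, $\mathcal{T}$ therefore avoids the open cone $q>0$, which meets the tangent space of $(\Sn)^N$. So $\mathcal{T}$ has no Lebesgue density point and is null. Solution maps are diffeomorphisms. Taking the union over integer $t_0$ and over all $\mathcal{C}$, we see that almost no solution eventually stays this close to a critical manifold other than consensus.

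\emph{Step 2: every solution settles near one manifold.} Fix $\rho$ smaller than all the radii $\varrho/10$ above and such that the closed $\rho$-neighborhoods of the critical manifolds are disjoint. By the Morse--Bott property, we may also assume that $\|\grad V\|^2\geq aV$ within $\rho$ of consensus, for some $a>0$. Let $b>0$ be a lower bound for $\|\grad V\|$ at distance at least $\rho/2$ from the critical set. Choose $\rho'<\rho/2$ so that $V$ differs from the critical value by less than $b\rho/16$ on each $\rho'$-neighborhood.

For small $\varepsilon$, the drift has norm at most $\frac12\|\grad V\|$ outside the $\rho'$-neighborhoods. There,
\[
\dot V\leq-\tfrac12\|\grad V\|^2\leq-\tfrac13\|\grad V\|\,\|\dot x\| .
\]
So no solution stays outside these neighborhoods forever. An excursion that reaches distance $\rho$ from the manifold it left lowers $V$ by at least $b\rho/6>2b\rho/16$. It therefore ends near a manifold with a strictly lower critical value. All other excursions return to the same manifold. As there are finitely many critical values, every solution eventually stays within $\rho$ of one critical manifold. By Step 1, this is the consensus manifold for almost every initial condition.

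\emph{Step 3: the error bound.} Within $\rho$ of consensus,
\[
\dot V\leq-\tfrac12\|\grad V\|^2+\tfrac12N\varepsilon^2\leq-\tfrac a2V+\tfrac12N\varepsilon^2 .
\]
Hence $\limsup_{t\to\infty}V\leq N\varepsilon^2/a$. The graph is connected, so $\max_{i,j}\|x_i-x_j\|^2$ is bounded by a constant times $V$. This proves \eqref{eq:limsup}. After $\varepsilon_0$ is decreased if necessary, \eqref{eq:limsup} implies practical synchronization at all late times. \epf

\end{document}
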